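# Generalized Subgradients and Generic Differentiability of Distance Functions Without Uniform Smoothness

Claude

*Autonomous unpublished manuscript*

Borwein, Fitzpatrick and Giles proved that, for a uniformly Gâteaux differentiable norm, the Clarke and Michel–Penot subdifferentials of a distance function agree off the set and are generated by subgradients of the norm along minimizing sequences. We extend this to an estimate valid in every normed linear space, and find the largest possible gap between the two generalized derivatives. The subdifferentials always agree only for uniformly Gâteaux differentiable norms. On a Banach space, the full conclusion of their theorem holds generically off every closed set if and only if the dual norm is weak\* locally uniformly rotund. On a reflexive space, every distance function is generically strictly differentiable off the set if and only if the norm is smooth. In contrast, every separable non-reflexive Banach space has an equivalent norm with rotund dual for which some distance function is generically not Gâteaux differentiable off the set.

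## 1. Introduction

Let $X$ be a real normed linear space, with dual unit ball $B^*$, and let $K$ be a non-empty closed proper subset of $X$. We study the *distance function* $\phi(x)=\inf_{p\in K}\|x-p\|$ on $X\setminus K$. Its *Clarke* [6] and *Michel–Penot* [16] *generalized directional derivatives* are

$$\phi^\circ(x)(y)=\limsup_{z\to x,\ t\to0^+}\frac{\phi(z+ty)-\phi(z)}{t},$$

$$\phi^\diamond(x)(y)=\sup_{z\in X}\ \limsup_{t\to0^+}\frac{\phi(x+tz+ty)-\phi(x+tz)}{t}.$$

They are the support functions of the weak\* compact convex *generalized subdifferentials* $\partial\phi^\circ(x)$ and $\partial\phi^\diamond(x)$, and $\partial\phi^\diamond(x)\subset\partial\phi^\circ(x)\subset B^*$. We call $\phi$ *strictly differentiable* at $x$ when $\partial\phi^\circ(x)$ is a singleton. This implies Gâteaux differentiability. A property holds *generically* if it holds on a residual subset of $X\setminus K$. A norm is *smooth* if it is Gâteaux differentiable away from the origin.

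For $x\notin K$, let $A(x)$ be the set of weak\* cluster points of sequences

$$f_n\in\partial\|z_n-p_n\|,\qquad\text{where } p_n\in K,\quad z_n\to x,\quad \|z_n-p_n\|\to\phi(x).$$

Let $A_0(x)$ be the subset obtained by taking $z_n=x$. Borwein, Fitzpatrick and Giles [2, Theorem 8] showed that if the norm is uniformly Gâteaux differentiable, then the following hold at every $x\notin K$.

**(I)** For every $y$, the right-hand derivative $\phi'_+(x)(y)$ exists and
$$-\phi'_+(x)(y)=\phi^\diamond(x)(-y)=\phi^\circ(x)(-y).$$

**(II)** $\partial\phi^\diamond(x)=\partial\phi^\circ(x)=\overline{\operatorname{co}}^{\,*}A(x)=\overline{\operatorname{co}}^{\,*}A_0(x)$.

Much subsequent work retains this hypothesis. Under it, Zajíček [21] showed that $\phi$ is Gâteaux differentiable on $X\setminus K$ outside a $\sigma$-porous set. Wu and Ye [19] gave further criteria for strict differentiability, and Jourani, Thibault and Zagrodny [12] treated Moreau envelopes. Generic differentiability results for Lipschitz and distance functions were obtained by de Barra, Fitzpatrick and Giles [7], who combined a theorem of Preiss with a technique of Kenderov.

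A second line of work depends on the existence of closest points. Lau's theorem [14] supplies these in reflexive spaces with Kadec norm, and smooth spaces of this kind are treated by Borwein and Giles [3] and Borwein and Moors [4]. Dutta [9] proved generic differentiability when the norm is smooth and locally uniformly rotund and a dense set of points have closest points in $K$.

We assume neither uniform smoothness nor the existence of closest points. Our results are as follows.

- In any normed linear space, the largest possible value of $\phi^\circ(x)(y)-\phi^\diamond(x)(y)$ is an explicit constant $\rho(y)$ determined by the dual norm (Theorem 2). The theorem of [2] is the case $\rho\equiv0$, and its converse follows.
- On a Banach space, (I) and (II) hold generically for every $K$ exactly when the dual norm is weak\* locally uniformly rotund. In that case $\phi$ is generically strictly differentiable (Theorem 5).
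- On a reflexive space with any norm, $\partial\phi^\circ(x)$ generically lies in $\partial\|w\|$ for some unit vector $w$ depending on $x$ (Theorem 8). So on such a space smoothness alone gives generic strict differentiability, and it is also necessary (Corollary 10).
- A separable Banach space is reflexive if and only if all distance functions are generically Gâteaux differentiable for every equivalent norm with rotund dual (Corollary 14).

## 2. The Exact Gap Between the Generalized Derivatives of a Distance Function

Zajíček [20] proved that all distance functions have right-hand derivatives off the set, concave in the direction, precisely when the norm is uniformly Gâteaux differentiable. We measure the failure of that property by

$$\rho(y)=\lim_{\eta\to0^+}\ \sup\{(g-f)(y): f,g\in B^*,\ \|f+g\|>2-\eta\}.$$

By Šmulyan's criterion [8, Theorem II.6.7], the norm is uniformly Gâteaux differentiable if and only if $\rho\equiv0$.

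For $x\notin K$ and $\delta>0$, call $p\in K$ a *$\delta$-closest point* to $x$ if $\|x-p\|<\phi(x)+\delta$. We then call $w=(x-p)/\|x-p\|$ a *$\delta$-direction* at $x$. Moving towards $p$ gives

$$\phi(x-tw)<\phi(x)-t+\delta\qquad(0\le t\le\phi(x)).\tag{1}$$

Let $N_\delta(x)$ consist of those $f\in B^*$ for which $f(x-p)>\phi(x)-\delta$ for some $\delta$-closest point $p$. The corresponding direction satisfies

$$f(w)>1-2\delta/\phi(x).\tag{2}$$

Finally, put

$$\Phi(x)=\bigcap_{\delta>0}\overline{N_\delta(x)}^{\,*},\qquad \Phi(x)(y)=\{f(y):f\in\Phi(x)\}.$$

**Lemma 1.** *The mapping $\Phi$ is weak\* upper semicontinuous on $X\setminus K$, with non-empty weak\* compact values. Moreover, $\emptyset\ne A_0(x)\subset A(x)\subset\Phi(x)$, and*
$$\phi^\circ(x)(y)\le\max\Phi(x)(y)\qquad\text{for all }y\in X.$$

*Proof.* Any sequence used to define $A(x)$ lies eventually in each $N_\delta(x)$. This gives the inclusions, and weak\* compactness of $B^*$ shows that $A_0(x)\neq\emptyset$.

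A weak\* open set containing $\Phi(x)$ contains the weak\* closure of some $N_{3\delta}(x)$, by compactness. Since $N_\delta(z)\subset N_{3\delta}(x)$ when $\|z-x\|<\delta$, upper semicontinuity follows.

Take $z_n\to x$ and $t_n\to0^+$ along which the difference quotients tend to $\phi^\circ(x)(y)$. Let $p_n$ be $t_n^2$-closest to $z_n$, and let $f_n\in\partial\|z_n+t_ny-p_n\|$. Then

$$\phi(z_n+t_ny)-\phi(z_n)\le\|z_n+t_ny-p_n\|-\|z_n-p_n\|+t_n^2\le t_nf_n(y)+t_n^2 .$$

Any weak\* cluster point $f$ of $(f_n)$ lies in $A(x)$ and has $f(y)\ge\phi^\circ(x)(y)$. ∎

In particular, wherever $\Phi(x)$ is a singleton, $\phi$ is strictly differentiable and both (I) and (II) hold.

**Theorem 2.** *Let $X$ be a normed linear space and let $y\in X$.*

(i) *For every $K$ and $x\notin K$, the number $m=\max\Phi(x)(y)$ satisfies*
$$m-\rho(y)\le\liminf_{t\to0^+}\frac{\phi(x)-\phi(x-ty)}{t}\le\phi^\diamond(x)(y)\le\phi^\circ(x)(y)\le m,$$
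*and some $g\in A_0(x)$ has $g(y)\ge m-\rho(y)$.*

(ii) *There are a closed set $K$ and a point $x\notin K$ for which*
$$\phi^\circ(x)(y)-\phi^\diamond(x)(y)=\rho(y).$$

*Proof.* (i) Let $t_n\to0^+$. Choose $f_n\in N_{t_n^2}(x)$ with $f_n(y)\to m$, and let $p_n$ be the corresponding points of $K$. For $g_n\in\partial\|x-p_n-t_ny\|$ we have

$$\phi(x)-\phi(x-t_ny)\ge\|x-p_n\|-\|x-p_n-t_ny\|-t_n^2\ge t_ng_n(y)-t_n^2 .$$

The three sequences $f_n(x-p_n)$, $g_n(x-p_n)$ and $\|x-p_n\|$ all tend to $\phi(x)>0$. Hence $\|f_n+g_n\|\to2$, and so $\liminf g_n(y)\ge m-\rho(y)$. This proves the first inequality. Taking $g_n\in\partial\|x-p_n\|$ instead proves the assertion about $A_0(x)$. The other inequalities follow from Lemma 1 and the definitions, with $z=-y$ in the definition of $\phi^\diamond$.

(ii) By (i) we may suppose that $\rho(y)>0$. Choose $f_k,g_k\in B^*$ with

$$\|f_k+g_k\|\to2,\qquad f_k(y)\to\alpha,\qquad g_k(y)\to\beta=\alpha+\rho(y).$$

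Put $t_n=4^{-n}$. We use only indices $n$ so large that $t_n\le1/64$, $t_n\|y\|\le1/16$ and $\alpha+2t_n\le\beta$. By normalizing $g_k$ and a suitable convex combination of $f_k$ and $g_k$, with $k$ large, we obtain norm one functionals $P_n,Q_n$ and a unit vector $w_n$ such that

$$|P_n(y)-\alpha-2t_n|<t_n^5,\qquad|Q_n(y)-\beta|<t_n^5,\qquad P_n(w_n),\,Q_n(w_n)>1-t_n^5 .$$

Define affine functions and closed sets by

$$a_n(x)=1+t_n^2+P_n(x),\qquad b_n(x)=a_n(-t_ny)-\tfrac12t_n^3+Q_n(x+t_ny),$$

$$K_n=\{a_n\le0\}\cup\{a_n\le t_n^3,\ b_n\le0\}.$$

Let $K$ be the closure of $\bigcup K_n$. Then $\phi=\inf\phi_n$, where $\phi_n$ is the distance function of $K_n$.

Write $\mu_n=\max(a_n-t_n^3,b_n)$. On the ball $\|x\|\le1/2$, both $a_n$ and $\mu_n$ are positive and

$$a_n-t_n^3\le\min(a_n,\mu_n)\le\phi_n\le\min\Big(a_n,\frac{\mu_n}{1-t_n^5}\Big).\tag{3}$$

The lower bound holds because $a_n$ and $\mu_n$ are $1$-Lipschitz. For the upper bound, $a_n$ is the distance to $\{a_n\le0\}$, and the other part of $K_n$ is reached by moving in the direction $-w_n$. In particular $\phi(0)=1$.

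Fix $v\in X$ and put $L(v)=\liminf P_n(v)$. By (3), $\phi(tv)\le1+tL(v)$ for small $t>0$. Given $\varepsilon>0$, all but finitely many $n$ have $P_n(v)>L(v)-\varepsilon$, and each remaining $n$ has $\phi_n(0)>1$. So $\phi(tv)\ge1+t(L(v)-\varepsilon)$ for small $t>0$. Thus $\phi'_+(0)(v)=L(v)$. Since $P_n(y)\to\alpha$,

$$\phi^\diamond(0)(y)=\sup_{z}\,[L(z+y)-L(z)]=\alpha .$$

Now fix $n$ and let $s$ be either $-t_n$ or $-t_n+t_n^4$. For every $j$,

$$\big|a_j(sy)-\big(1+\alpha s-s^2+(s+t_j)^2\big)\big|\le t_j^5 .$$

If $j\ne n$ and $\tau=\max(t_j,t_n)$, then $|s+t_j|\ge\tau/2$, whence

$$a_j(sy)-t_j^3-a_n(sy)\ge\tau^2/4-4\tau^3>0 .$$

By (3), $\phi(sy)=\phi_n(sy)$. Also

$$\big|b_n(sy)-a_n(sy)+\tfrac12t_n^3\big|\le2t_n^4\|y\|\le t_n^3/8,$$

so $\mu_n(sy)=b_n(sy)<a_n(sy)\le2$. Using (3) again, $\phi(sy)=b_n(sy)+O(t_n^5)$. Therefore

$$\frac{\phi(-t_ny+t_n^4y)-\phi(-t_ny)}{t_n^4}=Q_n(y)+O(t_n)\to\beta .$$

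So $\phi^\circ(0)(y)\ge\beta$, and equality follows from (i). ∎

**Corollary 3.** *For a normed linear space the following are equivalent:*

(a) *the norm is uniformly Gâteaux differentiable;*

(b) *(I) and (II) hold for every $K$ and every $x\notin K$;*

(c) *$\partial\phi^\diamond(x)=\partial\phi^\circ(x)$ for every $K$ and every $x\notin K$.*

*Proof.* If $\rho\equiv0$, all the inequalities in Theorem 2(i) are equalities. The upper limit of the quotient there is also at most $\phi^\diamond(x)(y)$, so (I) holds. The four sets in (II) have the same support function, so (II) holds. Clearly (b) implies (c), and (c) forces $\rho\equiv0$ by Theorem 2(ii). ∎

## 3. Generic Differentiability on Spaces with Weak\* Locally Uniformly Rotund Dual

By Corollary 3, an extension of (I) and (II) to other norms must allow exceptional points. We now determine when the exceptional points always form a set of first category.

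The dual norm is *weak\* locally uniformly rotund* if $g_n\to f$ weak\* whenever $\|f\|=1$, $g_n\in B^*$ and $\|f+g_n\|\to2$. Such a norm is rotund, so the norm of $X$ is smooth.

This condition holds when $\rho\equiv0$. It also holds for a smooth Kadec norm on a reflexive space. To see this, choose unit vectors $w_n$ with $f(w_n),g_n(w_n)\to1$. Each subsequence of $(w_n)$ has a further subsequence converging weakly, and hence in norm, to a unit vector $w$. Along it $g_n(w)\to1=f(w)$, and smoothness applies. So the condition covers both classes of spaces in [3].

It can moreover be achieved by renorming any weakly compactly generated space (see [18]). By comparison, a uniformly Gâteaux differentiable renorming exists only when $B^*$ is a uniform Eberlein compact in its weak\* topology [10].

The difficulty is to find a single norm one functional at which to apply the local rotundity. The next lemma produces one by repeatedly adding $\delta$-directions to a given vector. Successive modification of a direction is also a feature of Preiss's argument in [17].

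**Lemma 4.** *Let $X$ be a normed linear space, let $U\subset X\setminus K$ be open and convex, and let $y\in X$ and $a>b$. Suppose that*

(i) *$\phi(x+ty)-\phi(x)>at$ for some segment $[x,x+ty]\subset U$ with $t>0$;*

(ii) *$\min\Phi(z)(y)\le b$ for every $z\in U$.*

*Then there are $f,g_n\in B^*$ such that*
$$\|f\|=1,\qquad\|f+g_n\|\to2,\qquad f(y)\ge a,\qquad\limsup g_n(y)\le b .$$

*Proof.* We construct unit vectors $w_n$ and functionals $g_n\in B^*$ with

$$g_n(w_n)>1-1/n,\qquad g_n(y)<b+1/n,$$

in such a way that $v_n=y+w_1+\dots+w_n$ satisfies

$$\phi(x+tv_n)-\phi(x)>(a+n)t\quad\text{for some }[x,x+tv_n]\subset U,\ t>0.\tag{4}$$

For $v_0=y$ this is (i).

Suppose that (4) holds for $n-1$. If its segment is divided into equal parts, one part satisfies the same strict inequality. The original segment is compact in $U$, so by dividing finely we may assume that the closed ball of radius $t$ about $x$ lies in $U$. In particular $t\le\phi(x)$.

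Choose $0<\delta<\phi(x)/(2n)$ such that

$$\phi(x+tv_{n-1})-\phi(x)>(a+n-1)t+\delta .$$

By (ii) there is $g_n\in N_\delta(x)$ with $g_n(y)<b+1/n$. Let $w_n$ be the corresponding $\delta$-direction, so that $g_n(w_n)>1-1/n$ by (2). The point $x'=x-tw_n$ lies in $U$, and $x'+tv_n=x+tv_{n-1}$. By (1),

$$\phi(x'+tv_n)-\phi(x')>(a+n)t .$$

Since $U$ is convex, this completes the induction.

As $\phi$ is $1$-Lipschitz, (4) gives $\|v_n\|>a+n$. Choose $f_n\in B^*$ with $f_n(v_n)>a+n$. The numbers $1-f_n(w_i)$ are non-negative, so

$$f_n(y)-\sum_{i=1}^{k}\big(1-f_n(w_i)\big)>a\qquad(k\le n).$$

A weak\* cluster point $f$ of $(f_n)$ therefore satisfies

$$f(y)-\sum_{i=1}^{\infty}\big(1-f(w_i)\big)\ge a .$$

Hence $f(y)\ge a$ and $f(w_n)\to1$. It follows that $\|f\|=1$ and $\|f+g_n\|\to2$. ∎

When the dual norm is weak\* locally uniformly rotund, the conclusion of Lemma 4 is impossible. Together with the upper semicontinuity of $\Phi$, this gives the following principle for such norms.

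**(P)** *If an open convex set $U\subset X\setminus K$ contains a segment $[x,x+ty]$, $t>0$, with $\phi(x+ty)-\phi(x)>bt$, then $\min\Phi(z)(y)>b$ for all $z$ in some non-empty open subset of $U$.*

**Theorem 5.** *For a Banach space $X$ the following are equivalent:*

(a) *the dual norm is weak\* locally uniformly rotund;*

(b) *for every $K$, there is a dense $G_\delta$ subset of $X\setminus K$ at each point of which $\phi$ is strictly differentiable, $\|\phi'(x)\|=1$ and $\Phi(x)=\{\phi'(x)\}$;*

(c) *for every $K$, (I) and (II) hold generically;*

(d) *for every closed half-space $K$, (II) holds at some point of $X\setminus K$.*

*Proof.* (a)⇒(b). As in Kenderov's technique (see [7]), we show that generically the convex hull of $\Phi(x)$ lies in a sphere. The sets

$$O_k=\{z\notin K:\ \min\Phi(z)(w)>1-1/k\ \text{ for some unit vector }w\}$$

are open by Lemma 1. Let $U\subset X\setminus K$ be an open ball with centre $x$ and radius greater than $t>0$. If $w$ is a $(t/k)$-direction at $x$, then (1) gives $\phi(x)-\phi(x-tw)>(1-1/k)t$. By (P), $U$ meets $O_k$. So $\bigcap O_k$ is a dense $G_\delta$ subset of $X\setminus K$.

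If $x\in\bigcap O_k$ and $f,g\in\Phi(x)$, then $\|f+g\|=2$. By rotundity, $\Phi(x)$ consists of one functional, and its norm is one. Now apply Lemma 1.

The implication (b)⇒(c) was noted after Lemma 1, and (c)⇒(d) follows from Baire's theorem.

(d)⇒(a). Let $\|f\|=1$, $g_n\in B^*$ and $\|f+g_n\|\to2$. There are unit vectors at which the values of both $f$ and $g_n$ tend to $1$. The Bishop–Phelps–Bollobás theorem [1] then gives unit vectors $w_n$ and $h_n\in\partial\|w_n\|$ with $f(w_n)\to1$ and $\|h_n-g_n\|\to0$.

Take $K=\{f\le0\}$, so that $\phi=f$ off $K$, and let (II) hold at $x\notin K$. Then $A_0(x)=\{f\}$. For large $n$ the points $p_n=x-f(x)w_n/f(w_n)$ lie in $K$, with $h_n\in\partial\|x-p_n\|$ and $\|x-p_n\|\to\phi(x)$. So $f$ is the only weak\* cluster point of $(h_n)$, and $g_n\to f$ weak\*. ∎

Principle (P) also describes the Clarke subdifferential at the exceptional points.

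**Corollary 6.** *Suppose that the dual norm is weak\* locally uniformly rotund. Let $D$ be dense in $X\setminus K$, and choose any $\sigma(z)\in\partial\phi^\circ(z)$ for $z\in D$. Then*
$$\phi^\circ(x)(y)=\limsup_{z\to x,\ z\in D}\sigma(z)(y)\qquad\text{for all }x\notin K,\ y\in X.$$
*Consequently $\partial\phi^\circ$ is minimal among the weak\* upper semicontinuous mappings on $X\setminus K$ with non-empty weak\* compact convex values.*

*Proof.* The upper limit is at most $\phi^\circ(x)(y)$, because $\phi^\circ(\cdot)(y)$ is upper semicontinuous. If $b<\phi^\circ(x)(y)$, then by (P) every small ball about $x$ contains a point $z\in D$ with $\min\Phi(z)(y)>b$. Lemma 1, applied to $-y$, gives $\sigma(z)(y)>b$. This proves the formula.

Now take a mapping of the stated kind contained in $\partial\phi^\circ$, and apply the formula to a selection of it. Its support function in each direction is upper semicontinuous, and so must equal that of $\partial\phi^\circ$. ∎

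If each $z\in D$ has a closest point $p(z)$, then by [2, Theorem 5] we may take $\sigma(z)$ to be the derivative of the norm at $z-p(z)$. This gives a proximal formula of the type studied in [3].

## 4. Generic Differentiability on Reflexive Spaces

Fitzpatrick [11] and Borwein, Fitzpatrick and Giles [2, Theorem 1] deduce differentiability of a function from that of the norm, provided some two-sided directional derivative attains the appropriate Lipschitz constant. We show that, for a distance function on a reflexive space, such a direction exists generically, whether or not there are closest points.

We use two known results. The first is Preiss's theorem [17]. On an Asplund space, and in particular on a reflexive space, a Lipschitz function $\phi$ is Fréchet differentiable on a dense set $F$. Moreover, for any segment $[x,x+v]$ in an open set $V$,

$$\phi(x+v)-\phi(x)\ge\inf_{z\in V\cap F}\phi'(z)(v).$$

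It follows that

$$f(v)\ge\inf_{z\in V\cap F}\phi'(z)(v)\qquad(x\in V,\ f\in\partial\phi^\circ(x),\ v\in X).\tag{5}$$

The second concerns the Banach–Mazur game, in which two players alternately choose non-empty open sets $V_1\supset U_1\supset V_2\supset U_2\supset\cdots$. If the second player has a strategy ensuring that $\bigcap U_k\subset R$, then $R$ is residual [13, Theorem 8.33].

**Lemma 7.** *Let $\phi$ be Fréchet differentiable at $z\notin K$, and let $\varepsilon>0$. There is $0<\delta<\phi(z)$ such that $\phi'(z)(w)>1-\varepsilon$ for every $\delta$-direction $w$ at every point $x$ with $\|x-z\|<\delta$.*

*Proof.* Choose $0<t<\phi(z)/2$ such that

$$\phi(z-tw)\ge\phi(z)-t\phi'(z)(w)-\varepsilon t/2$$

for all unit vectors $w$. Take $0<\delta<\min(t,\varepsilon t/6)$. For $x$ and $w$ as in the statement, (1) gives

$$\phi(z-tw)\le\phi(x-tw)+\delta<\phi(z)-t+3\delta .$$

Comparing the two inequalities proves the lemma. ∎

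**Theorem 8.** *A Banach space $X$ is reflexive if and only if, for every $K$, the set*
$$R=\{x\notin K:\ \partial\phi^\circ(x)\subset\partial\|w\|\ \text{ for some unit vector }w\}$$
*is residual in $X\setminus K$.*

*Proof.* If $X$ is not reflexive, James's theorem gives a norm one functional $f$ which does not attain its norm. For $K=\{f\le0\}$ the set $R$ is empty.

Suppose that $X$ is reflexive. List the finitely supported rational sequences as $\lambda^1,\lambda^2,\dots$, so that each occurs infinitely often and $\lambda^k_j=0$ for $j\ge k$. We describe a strategy for the second player in $X\setminus K$. At move $k$ this player also chooses a unit vector $w_k$ and a number $\delta_k>0$, starting from $\delta_0=1$.

Given $V_k$, put $v_k=\sum_{j<k}\lambda^k_jw_j$. By (5) there is a point $z_k\in V_k$ of Fréchet differentiability such that $g_k=\phi'(z_k)$ satisfies

$$f(v_k)\ge g_k(v_k)-1/k\qquad(x\in V_k,\ f\in\partial\phi^\circ(x)).\tag{6}$$

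Choose $\delta_k\le\delta_{k-1}$ as in Lemma 7 for $z_k$ and $\varepsilon=1/k$, and so small that the open ball $U_k$ of radius $\delta_k$ about $z_k$ lies in $V_k$. Play $U_k$, and let $w_k$ be a $\delta_k$-direction at $z_k$.

Consider any play following this strategy. For $j\ge k$ we have $z_j\in U_k$ and $\delta_j\le\delta_k$, so $g_k(w_j)>1-1/k$. By reflexivity $(w_j)$ has a weak cluster point $w$, and

$$g_k(w)\ge1-1/k\qquad\text{for every }k.\tag{7}$$

Thus $\|w\|=1$. Since closed subspaces are weakly closed, $w$ lies in the closed linear span of the $w_j$.

Let $x\in\bigcap U_k$, $f\in\partial\phi^\circ(x)$ and $\varepsilon>0$. Choose a finite rational combination $v$ of the $w_j$ with $\|v-w\|<\varepsilon$. For infinitely many $k$ we have $v_k=v$. For these $k$, (6) and (7) give

$$f(w)\ge f(v)-\varepsilon\ge g_k(v)-1/k-\varepsilon\ge1-2/k-2\varepsilon .$$

Hence $f(w)=1$, that is, $f\in\partial\|w\|$. So $\bigcap U_k\subset R$, and $R$ is residual. ∎

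To see that smoothness is needed for differentiability, we use a construction familiar from the eikonal equation [5, Remark 2.1], [15, Example 3.1].

**Lemma 9.** *If $X$ is a Banach space whose dual is not rotund, then some distance function is generically not Gâteaux differentiable.*

*Proof.* Take distinct $f,g\in B^*$ with $\|f+g\|=2$. Let $E\subset\mathbb R$ be measurable, with both $E$ and its complement of positive measure in every interval. Put

$$h(s)=\int_0^s\chi_E,\qquad u=f+h\circ(g-f).$$

Each difference $u(x)-u(z)$ lies between $f(x-z)$ and $g(x-z)$. So $u$ is $1$-Lipschitz, and

$$u(x-tw)\le u(x)-t\min(f(w),g(w))\qquad(t\ge0).$$

The minimum can be made arbitrarily close to $1$ with $\|w\|=1$. Hence $K=\{u\le0\}$ is non-empty and proper, and $\phi=u$ off $K$.

By Lebesgue's density theorem, the set of $s$ for which $h(s+t)-h(s)>2t/3$ for some $t\in(0,1/k)$ is dense, and it is open. The same holds for the inequality $h(s+t)-h(s)<t/3$. So $h$ has no right-hand derivative on a dense $G_\delta$ set. The inverse image of this set under the open mapping $g-f$ is a dense $G_\delta$ in $X$. At its points off $K$, the function $\phi$ is not Gâteaux differentiable. ∎

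**Corollary 10.** *For a reflexive Banach space the following are equivalent:*

(a) *the norm is smooth;*

(b) *every distance function is generically strictly differentiable, with derivative of norm one;*

(c) *every distance function is generically Gâteaux differentiable.*

*When they hold, (I) and the equality $\partial\phi^\diamond(x)=\partial\phi^\circ(x)$ hold generically. If the norm is Fréchet differentiable away from the origin, then every distance function is generically Fréchet differentiable.*

*Proof.* Theorem 8 shows that (a) implies (b). Statement (b) implies (c) and the two stated consequences. By Lemma 9, (c) implies that the dual is rotund, which gives (a).

At a point of $R$ the two-sided derivative of $\phi$ in the direction $w$ equals $1$, the Lipschitz constant of $\phi$. By [11, Theorem 2.4], this implies Fréchet differentiability of $\phi$ whenever the norm is Fréchet differentiable at $w$. ∎

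Corollary 10 applies to norms outside the scope of Theorem 5, as a standard type of renorming shows.

**Example 11.** Give $\ell_2$ the equivalent norm whose dual norm is

$$\|f\|=|f_1|+\Big(\sum_{n\ge2}f_n^2\Big)^{1/2}+\Big(\sum_{n\ge1}4^{-n}f_n^2\Big)^{1/2}.$$

The dual is rotund, so the space is smooth and reflexive. For $f=e_1/\|e_1\|$ and $g_n=e_n/\|e_n\|$ we have $\|f+g_n\|\to2$, whereas $g_n\to0$ weak\*.

## 5. A Characterization of Reflexivity for Separable Spaces

Rotundity of the dual is the hypothesis of the convexity theorems in [2]. By Lemma 9 it is necessary for generic differentiability of all distance functions, and by Corollary 10 it is sufficient in reflexive spaces. We now show that this sufficiency fails, after renorming, in every other separable Banach space. The renorming starts from a sequence of the kind used in James's criteria for reflexivity.

**Lemma 12.** *Let $X$ be a separable non-reflexive Banach space. There are an equivalent norm with rotund dual, a vector $y$, functionals $q_n$ and positive numbers $\eta_n\to0$ such that*

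(i) *$q_n(y)=(-1)^n$ and $\|q_n\|=1+\eta_n$;*

(ii) *given $n$, $r>0$ and $h\in X$ with $\|h\|\le r$, there is $h'\in X$ with*
$$\|h'\|\le(1+2\eta_n)r,\qquad q_n(h')\ge r,\qquad q_i(h')\ge q_i(h)\quad(i<n).$$

*Proof.* *The functionals.* Fix $y\in X$ and $y^*\in X^*$ with $y^*(y)=1$. Choose $W\in X^{**}\setminus X$. Subtracting a multiple of $y$, we may assume that $W(y^*)=0$.

For every finite-dimensional $Z\subset X$, the norm of $W$ on $Z^\perp$ is $\operatorname{dist}(W,Z)\ge\operatorname{dist}(W,X)>0$. So we can choose inductively a bounded sequence $(f_n)$ in $X^*$ and vectors $u_n\in X$ as follows. We have $W(f_n)=1$ and $f_n(u_n)\ne0$. Also $f_n$ vanishes at $y$, at $u_1,\dots,u_{n-1}$, and at the first $n$ terms of a fixed dense sequence in $X$. In particular $f_n\to0$ weak\*. Put

$$q_n=f_n+(-1)^ny^*,\qquad J(a,t)=\sum_na_nq_n+ty^*\quad(a\in\ell_1,\ t\in\mathbb R).$$

The map $J$ is injective. Indeed, if $J(a,t)=0$, evaluation at $y$ gives $t+\sum(-1)^na_n=0$. Then $\sum a_nf_n=0$, and evaluation at $u_1,u_2,\dots$ in turn gives $a=0$.

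Let $(e_k)$ be dense in the unit ball of $\ker y^*$, and define $T:X^*\to\ell_2$ by $Tf=(2^{-k}f(e_k))_k$. Its kernel is $\mathbb Ry^*$, and it is weak\*-to-norm continuous on bounded sets. So the numbers $\eta_n=\|Tq_n\|_2=\|Tf_n\|_2$ are positive and tend to $0$.

*Two compact sets.* Consider the bounded symmetric convex sets

$$C=\{J(a,t):\|a\|_1+|t|/2\le1\},$$

$$D=\{J(a,t):\|a\|_1+|t|+\|TJ(a,t)\|_2\le1\}.$$

Both are weak\* compact. As $X$ is separable, it suffices to check this with sequences. Given a bounded sequence $(a^j,t_j)$, pass to a subsequence along which $a^j\to a$ coordinatewise, $t_j\to t$, $\|a^j\|_1$ converges, and $\sum_n(-1)^n(a^j_n-a_n)\to s$. Since $(f_n)$ is weak\* null, $J(a^j,t_j)\to J(a,t+s)$ weak\*. Also

$$|s|\le\lim\|a^j-a\|_1=\lim\|a^j\|_1-\|a\|_1 .$$

So each of the two defining inequalities passes to the limit.

*The norm.* Let $\nu_0$ be the gauge of the convex hull of $C$ and a small closed ball of $X^*$ about $0$ on which $|W|\le1$. It is an equivalent dual norm, and $|W|\le\nu_0$. Put $\nu(f)=\nu_0(f)+\|Tf\|_2$. Then

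$$\nu(J(a,t))\le1-|t|/2\qquad\text{if }J(a,t)\in D,\tag{8}$$

$$\nu(f)=\sum_n a_n+\|Tf\|_2\quad\text{and}\quad f\in\nu(f)D\qquad\text{if }f=J(a,0),\ a\ge0.\tag{9}$$

Let $(x_k)$ be dense in the polar $D_\circ=\{x\in X:|f(x)|\le1\text{ for all }f\in D\}$, with $x_1=0$. Choose $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_k\|x_k\|^2<\infty$ in the original norm. The new dual norm is defined by

$$\|f\|^2=\sum_k\lambda_ks_k(f)^2,\qquad s_k(f)=\max(\nu(f),|f(x_k)|).$$

It is equivalent to the original one and weak\* lower semicontinuous, so it is the dual of an equivalent norm on $X$. It agrees with $\nu$ on the functionals in (9). This gives (i).

*Rotundity.* Suppose that a segment $[f,g]$, with $f\ne g$, lies in the new unit sphere. By convexity of the $s_k$ and strict convexity of the square, each $s_k$ is constant on it. In particular $\nu=s_1$ has a constant value $c>0$ there.

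Suppose that an interior point $\ell$ of the segment lies outside $cD$. By the bipolar theorem, $|\ell(x)|>c$ for some $x\in D_\circ$. Since $D_\circ$ is convex with non-empty interior, this inequality holds on a non-empty open subset of $X$ contained in $D_\circ$. For $x_k$ in that subset,

$$|\ell(x_k)|=s_k(\ell)\ge\max(|f(x_k)|,|g(x_k)|),$$

which forces $f(x_k)=g(x_k)$. These $x_k$ are dense in an open set, so $f=g$, a contradiction.

Thus $[f,g]\subset cD$. By (8), $f=J(a,0)$ and $g=J(b,0)$ for some $a,b\in\ell_1$. Since $\nu(f+g)=\nu(f)+\nu(g)$, equality holds in the triangle inequality for $Tf$ and $Tg$. Interchanging $f$ and $g$ if necessary, $Tf=\lambda Tg$ with $\lambda\ge0$. Then $J(a-\lambda b,0)\in\mathbb Ry^*$, and injectivity of $J$ gives $f=\lambda g$. Hence $\lambda=1$, again a contradiction.

*Property* (ii). If no suitable $h'$ exists, then the image of the ball of radius $(1+2\eta_n)r$ under $(q_1,\dots,q_n)$ misses the set

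$$\{\xi\in\mathbb R^n:\xi_n\ge r,\ \xi_i\ge q_i(h)\text{ for }i<n\}.$$

Separation gives $a_1,\dots,a_n\ge0$, not all zero, such that $f=\sum_{i<n}a_iq_i$ and $g=f+a_nq_n$ satisfy

$$(1+2\eta_n)r\|g\|\le f(h)+a_nr\le r(\|f\|+a_n).$$

But (9) gives $\|f\|+a_n\le\|g\|+a_n\eta_n\le(1+\eta_n)\|g\|$. This is impossible, since $g\ne0$. ∎

**Theorem 13.** *Every separable non-reflexive Banach space has an equivalent norm with rotund dual, a non-empty closed proper subset $K$ and a vector $y$ such that*

(i) *$\phi'_+(x)(y)$ fails to exist on a dense $G_\delta$ subset of $X\setminus K$;*

(ii) *$\phi$ is strictly differentiable at no point of $X\setminus K$.*

*Proof.* Use the norm and notation of Lemma 12. Call a closed set $L$ *$m$-monotone* if $L-h\subset L$ whenever $q_i(h)\ge0$ for all $i\le m$. Its distance function $\psi$ then satisfies $\psi(x-h)\le\psi(x)$ for such $h$.

Let $(z_k)$ be a sequence whose even and odd subsequences are both dense in $X$. Start with $K_1=\{q_1\le0\}$ and $t_0=1$. We construct increasing closed sets $K_k$, each $m$-monotone for some $m$, and numbers $0<t_k\le t_{k-1}/8$. Their distance functions will satisfy

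$$0\le\phi_k-\phi_{k+1}\le t_{k-1}/8\tag{10}$$

and, whenever $z_k\notin K_k$,

$$(-1)^k\big(\phi_{k+1}(z_k+t_ky)-\phi_{k+1}(z_k)\big)>3t_k/4 .\tag{11}$$

Suppose that $K_k$ is $m$-monotone. If $z_k\in K_k$, put $K_{k+1}=K_k$ and $t_k=t_{k-1}/8$. Otherwise choose

$$0<\delta<\min(\phi_k(z_k),\,t_{k-1}/8),\qquad t_k=\frac{\delta}{4(1+\|y\|)} .$$

For $n>m$ of the same parity as $k$, put

$$a(x)=\phi_k(z_k)-\delta/2+q_n(x-z_k),\qquad K_{k+1}=K_k\cup\{\phi_k\le\delta,\ a\le0\}.$$

This set is closed and $n$-monotone, and (10) holds.

Let $x$ be $z_k$ or $z_k+t_ky$. By the choice of $\delta$ and $t_k$,

$$a(x)>0,\qquad\phi_k(x)-\delta<a(x)<\phi_k(x).$$

Since $\phi_k(x)<a(x)+\delta$, there is $h$ with $\|h\|\le a(x)$ and $\phi_k(x-h)\le\delta$. Take $h'$ from Lemma 12(ii) with $r=a(x)$. Then $a(x-h')\le0$, and monotonicity gives $\phi_k(x-h')\le\delta$. So $x-h'\in K_{k+1}$. On the other hand, the distances from $x$ to $K_k$ and to $\{a\le0\}$ are both at least $a(x)/(1+\eta_n)$. Hence

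$$\frac{a(x)}{1+\eta_n}\le\phi_{k+1}(x)\le(1+2\eta_n)\,a(x).$$

The values $a(z_k)$ and $a(z_k+t_ky)=a(z_k)+(-1)^kt_k$ do not depend on the choice of $n$. So (11) holds when $n$ is large enough, and the induction is complete.

Let $K$ be the closure of $\bigcup K_k$, so that $\phi=\lim\phi_k$. By (10),

$$0\le\phi_{k+1}-\phi\le t_k/7\qquad(k\ge0).$$

As $\phi_1$ is unbounded, $K\ne X$. By (11),

$$(-1)^k\big(\phi(z_k+t_ky)-\phi(z_k)\big)>t_k/2\qquad\text{whenever }z_k\notin K.$$

So for each $j$ and each choice of sign, the open set

$$\{x\notin K:\ \pm(\phi(x+ty)-\phi(x))>t/2\ \text{ for some }t\in(0,1/j)\}$$

is dense in $X\setminus K$. On the intersection of these sets $\phi'_+(x)(y)$ does not exist, which proves (i). Their density also gives $\phi^\circ(x)(y)\ge1/2$ and $\phi^\circ(x)(-y)\ge1/2$ at every $x\notin K$, which proves (ii). ∎

Combining this with Corollary 10 gives our final result.

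**Corollary 14.** *A separable Banach space is reflexive if and only if, for every equivalent norm with rotund dual, every distance function is generically Gâteaux differentiable.*

We do not know whether the minimality assertion of Corollary 6 holds in every smooth reflexive space.
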